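# A Short Convergence Proof for a Halpern Method for Split Equality Variational Inequalities with Inverse Strongly Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorem of Chaichuay and Kangtunyakarn [Thai J. Math. 19 (2021) 635–652], in corrected form. The printed statement misidentifies the limit and admits two endpoint step sizes for which it fails, as we show by examples. Suppose that the mappings are $\delta_i$-inverse strongly monotone, their step sizes satisfy $0<\lambda_i<2\delta_i$, a solution exists and the iteration is defined. Under the original conditions on the other parameters, we prove that the iterates converge strongly to the solution nearest to the anchor. The proof has no case distinction and uses neither Opial's condition nor any auxiliary lemma on real sequences.

**MSC:** 47H10; 47J25; 90C33

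**Keywords:** split equality variational inequality problem; Halpern iteration; inverse strongly monotone mapping

## 1. Introduction

The following notation is fixed for the whole paper.

i) $H,H_1,H_2,H_3$ are real Hilbert spaces, and $C\subseteq H$, $C_1\subseteq H_1$, $C_2\subseteq H_2$ are nonempty, closed and convex.

ii) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators with adjoints $A^*$ and $B^*$.

iii) $P_C$ is the metric projection onto $C$.

iv) For $\beta>0$, a mapping $F$ is *$\beta$-inverse strongly monotone* if $\langle Fz-Fz',z-z'\rangle\ge\beta\|Fz-Fz'\|^2$ for all $z,z'$ in its domain.

v) $VI(C,F)=\{q\in C:\langle Fq,z-q\rangle\ge0\text{ for all }z\in C\}$.

The split feasibility problem of Censor and Elfving [1] asks for a point of $C_1$ whose image under $A$ lies in a second convex set. Its two-variable version, the *split equality problem* [2, 3], asks for $(x,y)\in C_1\times C_2$ with $Ax=By$.

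Chaichuay and Kangtunyakarn [4] replaced the two constraints by variational inequalities for mappings $A^1,A^2$. The resulting *split equality variational inequality problem* has the solution set
$$\Omega=\{(x,y)\in VI(C_1,A^1)\times VI(C_2,A^2):Ax=By\}.$$
They proposed the following iteration of Halpern type [5], with anchor $(u,v)$:
$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_1}(I-\lambda_1A^1)u_n,\\ v_n=y_n+\gamma_nB^*(Ax_n-By_n),\\ y_{n+1}=\alpha_nv+(1-\alpha_n)P_{C_2}(I-\lambda_2A^2)v_n,\quad n\ge1.\end{cases}\tag{1.1}$$
The spectral radii of $A^*A$ and $B^*B$ are $\|A\|^2$ and $\|B\|^2$, so their conditions on $\alpha_n$ and $\gamma_n$ can be written as
$$\alpha_n\in[0,1],\quad\alpha_n\to0,\quad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<a\le\gamma_n\le b,\quad b(\|A\|^2+\|B\|^2)<2.\tag{1.2}$$
Their main result is the following assertion.

**Statement 1.1** ([4, Theorem 3.1]). *Assume that $A^i:C_i\to H_i$ is $\delta_i$-inverse strongly monotone and $0\le\lambda_i\le2\min\{\delta_1,\delta_2\}$ for $i=1,2$, that $\Omega\ne\emptyset$, and that (1.2) holds. For $u,x_1\in C_1$ and $v,y_1\in C_2$, the iterates (1.1) converge strongly to $(P_{VI(C_1,A^1)}u,P_{VI(C_2,A^2)}v)$, and this point lies in $\Omega$.*

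**Remark 1.2.** Statement 1.1 is false as printed. The limit must be replaced by $P_\Omega(u,v)$, and the values $\lambda_i=0$ and $\lambda_i=2\delta_i$ must be excluded. One also needs $u_n$ and $v_n$ to lie in the domains of $A^1$ and $A^2$, which [4] assumes tacitly. Example 3.3 shows that each correction is needed, and Theorem 3.1 imposes no other restriction.

The argument in [4] treats the two coordinates separately and distinguishes two cases, according to whether the error is eventually monotone. It relies on Opial's condition and on the sequence lemmas of Xu [6] and Maingé [7].

Shorter routes are known. For mappings defined on the whole space, the corrected statement can be deduced from general theorems on strongly quasi-nonexpansive sequences [8, 9], which then carry the difficulty. The most economical direct route that we know uses a lemma of Saejung and Yotkaew [10], or the following one of He and Yang. We quote it only for comparison.

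**Lemma 1.3** (See [11]). *Let $s_n,\eta_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\zeta_n\to0$. Suppose that*
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\tau_n,\qquad s_{n+1}\le s_n-\eta_n+\zeta_n,$$
*and that $\limsup_k\tau_{n_k}\le0$ for every subsequence with $\eta_{n_k}\to0$. Then $s_n\to0$.*

Li, Tan and Zhou [12] use Lemma 1.3 to show that a related method for the split equality problem converges to the projection of the anchor. This route still needs the two cases, which are moved into the proof of the lemma. In $\mathbb R^n$, Barros et al. [13, Lemma 3.1 and Theorem 3.3] treat Halpern's iteration with another sequence lemma, proved by separate arguments for the lower and upper limits.

Our aim is to remove this layer of the proof. Let $s_n$ be the squared error and let $\varepsilon>0$. We show directly that
$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$$
for *all* large $n$. Convergence then follows by iterating this inequality.

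The ingredients have precedents. The product space formulation appears in Chang and Agarwal [14]. Lemma 2.1 is the known averagedness of the forward–backward operator [15, 16], and the final product estimate is the one behind Xu's lemma. The idea of examining the indices at which descent fails is Maingé's. Our choice of indices is related to a device that we recall from the literature on split problems but cannot attribute, in which the residual is divided by $\alpha_n$ and absorbed into the error term of Xu's lemma. The contribution here is the short arrangement of the proof, together with the corrections.

## 2. Preliminaries

We use only textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence. Also, for $x\in H$ and $y\in C$,
$$y=P_Cx\iff\langle x-y,z-y\rangle\le0\ \text{ for all }z\in C.\tag{2.1}$$

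**Lemma 2.1.** *Let $C\subseteq D\subseteq H$, and let $F:D\to H$ be $\beta$-inverse strongly monotone with $\beta>\frac12$. Put $R=I-P_C(I-F)$ and $\mu=1-\frac1{4\beta}>\frac12$. Then*
$$\langle Rz-Rz',z-z'\rangle\ge\mu\|Rz-Rz'\|^2\quad\text{for all }z,z'\in D.\tag{2.2}$$
*Moreover, $VI(C,F)=R^{-1}(0)$, and this set is closed and convex.*

*Proof.* Write $d=z-z'$, $f=Fz-Fz'$ and $h=Rz-Rz'$. The projections of $z-Fz$ and $z'-Fz'$ onto $C$ are $z-Rz$ and $z'-Rz'$. Apply (2.1) to each, with the other as test point, and add. This gives $\langle h-f,d-h\rangle\ge0$. Since $\langle f,d\rangle\ge\beta\|f\|^2$, we obtain
$$\langle h,d\rangle\ge\|h\|^2-\langle f,h\rangle+\beta\|f\|^2=\mu\|h\|^2+\beta\Big\|f-\frac h{2\beta}\Big\|^2,$$
which proves (2.2).

The equality $VI(C,F)=R^{-1}(0)$ is (2.1) with $x=q-Fq$ and $y=q$. Finally,
$$R^{-1}(0)=\bigcap_{z\in C}\{q\in C:\langle Rz,z-q\rangle\ge\mu\|Rz\|^2\},$$
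where "$\subseteq$" follows from (2.2) and "$\supseteq$" from the choice $z=q$. Each set on the right is closed and convex. ∎

## 3. Main Results

**Theorem 3.1.** *For $i=1,2$, let $C_i\subseteq D_i\subseteq H_i$, let $A^i:D_i\to H_i$ be $\delta_i$-inverse strongly monotone, and let $0<\lambda_i<2\delta_i$. Assume that $\Omega\neq\emptyset$ and that (1.2) holds. Let $u,x_1\in H_1$ and $v,y_1\in H_2$. Suppose that (1.1) is defined, that is, $(u_n,v_n)\in D_1\times D_2$ for all $n$, which is automatic when $D_i=H_i$. Then $\{(x_n,y_n)\}$ converges strongly to $P_\Omega(u,v)$, the projection being taken in the Hilbert space $H_1\times H_2$.*

*Proof.* Let $H=H_1\times H_2$, $C=C_1\times C_2$, $D=D_1\times D_2$, and
$$F(x,y)=(\lambda_1A^1x,\lambda_2A^2y),\qquad G(x,y)=Ax-By.$$
Then $\|G\|^2\le\|A\|^2+\|B\|^2$, and $F$ is $\beta$-inverse strongly monotone on $D$ with $\beta=\min_i\delta_i/\lambda_i>\frac12$. Take $R$ and $\mu$ from Lemma 2.1. Varying one coordinate at a time shows that $VI(C,F)=VI(C_1,A^1)\times VI(C_2,A^2)$. Hence $\Omega=R^{-1}(0)\cap\ker G$, which is closed and convex.

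With $e=(u,v)$, $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$, the iteration reads
$$w_n=z_n-\gamma_nG^*Gz_n,\qquad t_n=w_n-Rw_n\in C,\qquad z_{n+1}=\alpha_ne+(1-\alpha_n)t_n.\tag{3.1}$$
Put $p=P_\Omega e$, $s_n=\|z_n-p\|^2$ and
$$r_n=a(2-b\|G\|^2)\|Gz_n\|^2+(2\mu-1)\|Rw_n\|^2.$$
Both coefficients in $r_n$ are positive. Expanding the squares and using $Rp=0$, (2.2) and $Gp=0$, we get
$$\begin{aligned}\|t_n-p\|^2&\le\|w_n-p\|^2-(2\mu-1)\|Rw_n\|^2\\&=s_n-2\gamma_n\|Gz_n\|^2+\gamma_n^2\|G^*Gz_n\|^2-(2\mu-1)\|Rw_n\|^2\\&\le s_n-r_n.\end{aligned}$$
By induction, $\|t_n-p\|\le\|z_n-p\|\le M:=\max\{\|e-p\|,\|z_1-p\|\}$ for all $n$. Taking squared norms in $(z_{n+1}-p)-\alpha_n(e-p)=(1-\alpha_n)(t_n-p)$ gives
$$s_{n+1}\le(1-\alpha_n)(s_n-r_n)+2\alpha_n\langle e-p,z_{n+1}-p\rangle.\tag{3.2}$$

Fix $\varepsilon>0$. We claim that, for some $N$,
$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)\quad\text{for all }n\ge N.\tag{3.3}$$
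Suppose instead that the inequality fails on an infinite set $J$ of indices. For $n\in J$, comparison with (3.2) gives
$$0\le(1-\alpha_n)r_n<\alpha_n\big(2\langle e-p,z_{n+1}-p\rangle-\varepsilon\big)\le2M^2\alpha_n.\tag{3.4}$$
So along $J$ we have $r_n\to0$, that is, $Gz_n\to0$ and $Rw_n\to0$. By (3.1), the differences $w_n-z_n$, $t_n-w_n$ and $z_{n+1}-t_n$ also tend to $0$ along $J$. Along a subsequence of $J$, the bounded sequences $z_n,w_n,t_n,z_{n+1}$ therefore have a common weak limit $q$.

We have $q\in C$ because $t_n\in C$, and $Gq=0$ because $Gz_n\to0$. Along the same subsequence, (2.2) gives
$$\mu\|Rq\|^2=\lim\mu\|Rw_n-Rq\|^2\le\lim\langle Rw_n-Rq,w_n-q\rangle=0.$$
Thus $q\in\Omega$, and $\langle e-p,q-p\rangle\le0$ by (2.1). But the strict inequality in (3.4) forces $2\langle e-p,z_{n+1}-p\rangle>\varepsilon$ on $J$, so $2\langle e-p,q-p\rangle\ge\varepsilon$. This contradiction proves (3.3).

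Iterating (3.3) and using $\sum\alpha_n=\infty$, we obtain
$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\longrightarrow0.$$
Hence $\limsup s_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $z_n\to p$. ∎

**Remark 3.2.** i) The choice $D_i=C_i$ is the setting of [4]. The point named in Statement 1.1 is the projection of $(u,v)$ onto $VI(C_1,A^1)\times VI(C_2,A^2)$, a set containing $\Omega$. It therefore equals $P_\Omega(u,v)$ exactly when it lies in $\Omega$. So, for $0<\lambda_i<2\delta_i$, Theorem 3.1 gives the printed conclusion in every instance in which that conclusion is true.

ii) Taking $\lambda_i=0$ produces the same iteration as taking $A^i=0$ with a positive step size. Theorem 3.1 thus describes this case too, with $C_i$ in place of $VI(C_i,A^i)$ in the definition of $\Omega$.

**Example 3.3.** Let $H_1=H_2=H_3=\mathbb R$, $B=I$, $\gamma_n=\frac12$ and $\delta_1=\delta_2=1$. In i)–iii), let $C_1=C_2=\mathbb R$ and $u=x_1=1$. Data not specified may be chosen in any way allowed by Statement 1.1.

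i) *The limit.* Take $A=I$, $A^1=A^2=0$, $\lambda_1=\lambda_2=1$ and $v=0$. Then $\Omega$ is the diagonal of $\mathbb R^2$. Statement 1.1 names the point $(1,0)\notin\Omega$, whereas the true limit is $(\frac12,\frac12)$.

ii) *The endpoint $\lambda_i=0$.* Take $A=A^1=A^2=I$, $\lambda_1=\lambda_2=0$ and $v=y_1=1$. Then $\Omega=\{(0,0)\}$, but $(x_n,y_n)=(1,1)$ for all $n$.

iii) *The endpoint $\lambda_i=2\delta_i$.* Take $A=0$, $A^1=A^2=I$, $\lambda_1=2$ and $\lambda_2=1$. Let $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $\Omega=\{(0,0)\}$ and $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. Hence $x_n=(-1)^{n+1}$, which diverges. This reflects the known fact that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not suffice for Halpern's iteration with a general nonexpansive mapping; see Suzuki [17].

iv) *The domains.* Take $A=I$, $A^1=A^2=0$, $C_1=[0,1]$, $C_2=\mathbb R$, $x_1=0$ and $y_1=-2$. Then $u_1=-1$, so $A^1u_1$ is undefined if $A^1$ is given only on $C_1$.

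## 4. Application

The applications in [4, Section 4] need the same corrections. In this section $C_i\subseteq D_i\subseteq H_i$, condition (1.2) holds, and (1.1) is assumed to be defined.

### 4.1. Split Equality Fixed Point Problem

The next observation is essentially [4, Lemmas 4.1 and 4.4].

**Lemma 4.1.** *If $F:C\to H$ is $\beta$-inverse strongly monotone and has a zero $z\in C$, then $VI(C,F)=F^{-1}(0)$.*

*Proof.* Every zero solves the variational inequality. Conversely, if $q\in VI(C,F)$, then $\beta\|Fq\|^2\le\langle Fq,q-z\rangle\le0$. ∎

For $\kappa\in[0,1)$, a mapping $T$ is *$\kappa$-strictly pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2$ on its domain.

**Theorem 4.2.** *For $i=1,2$, let $T^i:D_i\to H_i$ be $\kappa_i$-strictly pseudocontractive and let $0<\lambda_i<1-\kappa_i$. If*
$$\Phi=\{(x,y)\in C_1\times C_2:T^1x=x,\ T^2y=y,\ Ax=By\}$$
*is nonempty, then the iterates (1.1) with $A^i=I-T^i$ converge strongly to $P_\Phi(u,v)$.*

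*Proof.* Expanding the defining inequality shows that $I-T^i$ is $\frac{1-\kappa_i}2$-inverse strongly monotone. Lemma 4.1, applied to its restriction to $C_i$, gives $\Omega=\Phi$. Now use Theorem 3.1. ∎

### 4.2. Null Point Problem of Inverse Strongly Monotone Operators

**Theorem 4.3.** *For $i=1,2$, let $A^i:D_i\to H_i$ be $\delta_i$-inverse strongly monotone and let $0<\lambda_i<2\delta_i$. If*
$$\Upsilon=\{(x,y)\in C_1\times C_2:A^1x=0,\ A^2y=0,\ Ax=By\}$$
*is nonempty, then the iterates (1.1) converge strongly to $P_\Upsilon(u,v)$.*

*Proof.* Lemma 4.1 gives $\Omega=\Upsilon$, so Theorem 3.1 applies. ∎

## 5. Conclusion

Under the hypotheses of Theorem 3.1, the method of [4] converges strongly to the solution nearest to its anchor, and neither endpoint of the range $0<\lambda_i<2\delta_i$ can be admitted in general. The single inequality (2.2) gives the convexity of the solution set, the descent estimate and the identification of the weak limit. Proving (3.3) for all large $n$ then replaces both the sequence lemmas and the division into cases.
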